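# A Capacity Formula for the Value of Reported Likelihoods in Prior Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert can be asked to rate each example, or simply to supply more examples; how many more make up for the ratings, if nothing is assumed about the family of priors? We answer this in Pitcan's model, where each example comes with the expert's density at that point, multiplied by noise. If $n$ rated examples learn a family to minimax Kullback–Leibler risk $\rho$, we prove that $(1+C(\varepsilon)/(\varepsilon-\rho)+o(1))\,n$ unrated examples learn it to risk $\varepsilon>\rho$. Here $C$ is a capacity–cost function determined by the noise alone. The family is arbitrary, the bound has an explicit finite-sample form, and the constant is exact as $\rho\to0$. For Gaussian noise of any fixed level, this worst-case exchange rate is asymptotic to $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and reports never improve the exponent of a Kullback–Leibler rate. For inverse-gamma noise with the same mean, variance and Fisher information, the exchange rate is bounded, and we find it in closed form. Finally, no exchange rate exists in total variation: one family is learnable at rate $3/n$ from rated examples and is not learnable at all without the ratings.

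## 1. Examples and Reports

In sample-based elicitation, an expert whose belief has density $p$ supplies examples $X_i\sim p$. Pitcan [14] also asks how plausible each example is, and models the answers as
$$Z_i=p(X_i)(1+\sigma\xi_i),\qquad \xi_i\sim\mathcal N(0,1).$$
He compares a least-squares fit to the reports with maximum likelihood on the examples alone. For a normal and a beta family, least squares wins when $\sigma$ is below about $0.65$.

That threshold compares two estimators. To compare the two kinds of data, one can start from Fisher information. In a regular parametric family the pair $(X,Z)$ has score $(\xi/\sigma+\xi^2)\,\partial_\theta\log p_\theta(X)$. A rated example therefore carries the information of
$$3+\sigma^{-2}\tag{1}$$
unrated ones.

This calculation is local, and it does not cover large or irregular families. There, reports might be worth far more. A sample from a small, scattered set can look uniform, while a single report reveals the size of the set. We ask for the largest number of examples that a rated example can replace, over all families.

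## 2. Learning from Reported Likelihoods

Samples labelled with their own probabilities have mostly been studied for particular tasks. Canonne and Rubinfeld [5] and Onak and Sun [13] show that exact or nearly exact labels greatly reduce the cost of testing and of estimating functionals. Eden et al. [7] obtain a polynomial saving for support size even when the labels are only correct up to a constant factor. For functionals, then, a noisy report can replace an unbounded number of examples.

For learning the whole distribution, Zhao and Zhu [17] show that exact labels improve the total variation rate on $k$ points from $\sqrt{k/n}$ to $k/n$. Jourdan and Flammarion [10] study parametric families whose samples carry parameter-dependent quality labels, and Mikkola et al. [12] fit belief densities to noisy rankings.

The closest general results are the entropy characterizations of Haussler and Opper [9] and Yang and Barron [16]. They can be applied to the rated and unrated experiments separately, and they determine rates up to constants under conditions on density ratios and on the growth of metric entropy. We compare the two experiments directly. This needs no such conditions, and it identifies the constant.

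Section 3 defines the exchange rate and Section 4 gives the results. Section 5 proves the main bounds.

## 3. A Minimax Approach to Valuing Reports

### 3.1 Proposed Exchange Rate

A *family* $\mathcal P$ is any nonempty set of probability densities with respect to a $\sigma$-finite measure $\mu$. A *plain example* is $X\sim p$. A *rated example* is $(X,Z)$ with
$$Z=p(X)\,\zeta ,$$
where the real random variable $\zeta$ has a known law and is independent of $X$. Logarithms are natural.

Write $R_0(\mathcal P,n)$ and $R_1(\mathcal P,n)$ for the minimax risk
$$\inf_{\hat p}\ \sup_{p\in\mathcal P}\ \mathrm E\,\mathrm{KL}(p\,\|\,\hat p)$$
from $n$ independent plain and rated examples, respectively. The density $\hat p$ need not belong to $\mathcal P$.

For $0<\rho<\varepsilon$, let $N^*(n;\rho,\varepsilon)$ be the least $N$, possibly infinite, such that
$$R_1(\mathcal P,n)\le\rho\quad\Longrightarrow\quad R_0(\mathcal P,N)\le\varepsilon$$
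for every family on every measure space. The lower and upper *exchange rates* $\underline W(\rho,\varepsilon)$ and $\overline W(\rho,\varepsilon)$ are the lower and upper limits of $N^*/n$ as $n\to\infty$. They depend only on the law of $\zeta$.

### 3.2 The Reporting Channel

Regard the expert as a channel with input $\lambda>0$ and output $\lambda\zeta$, whose law we call $Q_\lambda$. Define
$$\psi(\lambda)=\log\lambda-1+\frac1\lambda\ge0,\qquad C(\varepsilon)=\sup\big\{I(\Lambda;\Lambda\zeta):\ \mathrm E\,\psi(\Lambda)\le\varepsilon\big\}.$$
Here $I$ is mutual information, and $\Lambda>0$ takes finitely many values and is independent of $\zeta$.

The function $C$ is nondecreasing, with $C(0)=0$. It is concave because mutual information is concave in the input law. So it is either finite everywhere or infinite on $(0,\infty)$. We will use the standard identity
$$I(\Lambda;\Lambda\zeta)=\min_Q\ \mathrm E\,\mathrm{KL}(Q_\Lambda\|Q),\tag{2}$$
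where the minimum is attained at the law of $\Lambda\zeta$.

## 4. Asymptotic Analysis

### 4.1 The Exchange Rate

**Theorem 4.1.** *For every noise law and all $0<\rho<\varepsilon$,*
$$1+\frac{C(\varepsilon)}{\varepsilon}\ \le\ \underline W(\rho,\varepsilon)\ \le\ \overline W(\rho,\varepsilon)\ \le\ 1+\frac{C(\varepsilon)}{\varepsilon-\rho}.$$

As $\rho\to0$, both rates therefore converge to
$$\boxed{\,W(\varepsilon)=1+C(\varepsilon)/\varepsilon\,}$$
For fixed $\rho$ the bounds differ by a factor of at most $\varepsilon/(\varepsilon-\rho)$. We do not close this gap in general, but Theorem 4.2 closes it to leading order for Gaussian noise.

By concavity, $W(\varepsilon)$ increases as $\varepsilon\downarrow0$. Its limit is $1+J$, where
$$J=\sup_{\lambda\ne1}\frac{\mathrm{KL}(Q_\lambda\|Q_1)}{\psi(\lambda)}.$$
This is Verdú's formula for capacity per unit cost [15]. For the upper bound, take $Q=Q_1$ in (2). For the lower bound, put vanishing mass on $\lambda$ and the rest on $1$, and use lower semicontinuity of KL.

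### 4.2 When does Fisher information give the answer? A comparison of two experts

For the Gaussian expert of [14], the worst case is not described by (1).

**Theorem 4.2 (Gaussian noise).** *Let $\zeta=1+\sigma\xi$ with $\sigma>0$. Then $C(\varepsilon)\le1+\varepsilon+\log(\sigma+2/\sigma)$. Fix $\sigma$ and $\alpha\in(0,1)$, and put $L=\log(1/\varepsilon)$. As $\varepsilon\to0$,*
$$W(\varepsilon)\sim\frac{2L}{\log L},\qquad \underline W(\alpha\varepsilon,\varepsilon)\sim\overline W(\alpha\varepsilon,\varepsilon)\sim\frac{2L}{(1-\alpha)\log L}.$$

The leading term does not involve $\sigma$, although the convergence is not uniform in $\sigma$. At fixed accuracy, the first bound shows that the exchange rate grows at most logarithmically as $\sigma\to0$.

For the second expert, let $\Gamma_\nu$ be a gamma variable with shape $\nu$ and scale one. With $\Psi$ the digamma function, put
$$g(t)=\log t-\Psi(t),\qquad h(t)=t+\log\Gamma(t)-t\Psi(t).$$
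The function $g$ decreases from $\infty$ to $0$, and $h(t)$ is the differential entropy of $\log\Gamma_t$.

**Proposition 4.3 (Inverse-gamma noise).** *Let $\zeta$ be a positive multiple of $1/\Gamma_\nu$. Then*
$$C(\varepsilon)=h(t)-h(\nu),\qquad\text{where } g(t)=g(\nu)+\varepsilon.$$
*Moreover $J=\nu$, so $W(\varepsilon)\uparrow1+\nu$ as $\varepsilon\downarrow0$.*

Take $\nu=2+\sigma^{-2}$ and $\zeta=(\nu-1)/\Gamma_\nu$. This noise has mean $1$ and variance $\sigma^2$. The score of a rated example is $(1+\nu-\Gamma_\nu)\,\partial_\theta\log p_\theta(X)$, so its Fisher factor is $1+\nu=3+\sigma^{-2}$, exactly as in (1). The two experts thus have the same value in every regular parametric limit. That value is the worst case for the inverse-gamma expert, while the Gaussian expert's worst case is unbounded.

### 4.3 Finite Sample

The upper bound in Theorem 4.1 follows from a non-asymptotic one.

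**Theorem 4.4.** *Suppose $C(1)<\infty$. Let $0<\rho<\varepsilon$, $\gamma\in(0,1]$ and $n\ge1$ satisfy*
$$20\,(1+\varepsilon+C(1))\,(n+1)^3e^{-\gamma^2n/4}<\gamma(\varepsilon-\rho).\tag{3}$$
*Then*
$$N^*(n;\rho,\varepsilon)\le\Big\lceil(1+\gamma)^3\Big(1+\frac{C(\varepsilon)}{\varepsilon-\rho}\Big)n\Big\rceil .$$

Condition (3) allows the accuracy to shrink exponentially with $n$. Taking $\gamma=1$ and $\varepsilon=2\rho$, with $\rho$ a constant multiple of $n^{-\kappa}$, gives the following.

**Corollary 4.5.** *Let $\mathcal P$ be any family with $R_1(\mathcal P,n)=O(n^{-\kappa})$, where $\kappa>0$. If $J<\infty$, then $R_0(\mathcal P,n)=O(n^{-\kappa})$. For Gaussian noise,*
$$R_0(\mathcal P,n)=O\Big(\Big(\frac{\log n}{n\log\log n}\Big)^{\kappa}\Big).$$

*Remark (Other reporting models).* Pitcan also considers an unknown scale, a compression exponent and an additive error floor. For $b,c>0$, a report $c\,p(X)^b\zeta$ plus independent additive noise can be simulated from $p(X)\zeta'$, where $\zeta'=\operatorname{sign}(\zeta)|\zeta|^{1/b}$. Not knowing $b$ or $c$ only increases the rated risk. Our upper bounds therefore cover these models, with $C$ computed for $\zeta'$.

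*Remark (Computation).* The theorems do not preserve running time. Let $p_s(x,y)$, relative to the uniform law on $\{0,1\}^{d}\times\{0,1\}$, equal $3/2$ if $y=\langle s,x\rangle \bmod 2$ and $1/2$ otherwise. Finding $s$ from plain examples is learning parity with noise, for which no polynomial-time algorithm is known [4]. With Gaussian reports, keep the examples having $Z>\frac32(1+\sigma\sqrt{\log d})$. A correct equation is kept with probability $d^{-1/2-o(1)}$, and an incorrect one with probability at most $d^{-9/2}$. So $d^2$ rated examples and Gaussian elimination find $s$ with high probability, whatever $\sigma$ is.

### 4.4 Total variation loss

The choice of loss is essential.

**Theorem 4.6.** *Suppose $\mathrm P(\zeta=0)=0$. There is a family whose minimax total variation risk is at most $3/(n+1)$ from $n$ rated examples, and at least $1/4$ from any number of plain examples.*

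The following device is used here and in Section 5.5. Split $[0,1)$ into $m$ equal blocks, each viewed as a circle. A *random comb* $A$ of measure $f$ contains one arc of relative length $f$ from each block, placed independently and uniformly. When $1/f$ is an integer, we choose each arc uniformly among the $1/f$ equal subintervals of its block. In either case,
$$\mathrm E\prod_i f^{-1}\mathbf 1\{y_i\in A\}=1\quad\text{whenever the points }y_i\text{ lie in distinct blocks.}\tag{4}$$

*Proof of Theorem 4.6.* On $\{1,2,\dots\}\times[0,1)$, let $\mu$ spread mass $2^{-j}$ uniformly over layer $j$. Number the nonempty finite unions of half-open rational subintervals of $[0,1)$ by distinct positive integers $\#(A)$. Choose positive integers $b_j$ with
$$\mathrm P\big(\big|\log_2|\zeta|\big|\ge b_j/2\big)\le2^{-j}.$$
The family consists of the densities $p(j,y)=\mathbf 1\{y\in A_j\}/|A_j|$, where the $A_j$ are such unions and
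$$|A_1|=\tfrac12,\qquad |A_j|=2^{-b_j\#(A_{j-1})}\quad(j\ge2).$$

*Rated examples.* Let $j^*$ be the deepest layer in the sample. If $j^*\ge2$, take the first report from that layer and round $b_{j^*}^{-1}\log_2|Z|$. Except with conditional probability $2^{-j^*}$, this gives $\#(A_{j^*-1})$. Each set determines its predecessor through its measure, so we recover $A_1,\dots,A_{j^*-1}$.

Output the corresponding density on those layers and $1$ elsewhere, or the constant $1$ if the decoded sequence is inadmissible. The remaining layers have mass $2^{1-j^*}$, so the risk is at most $3\,\mathrm E\,2^{-j^*}$. Generate the layers from uniform variables $U_i$, with layer $j$ corresponding to $(2^{-j},2^{1-j}]$. Then $\mathrm E\,2^{-j^*}\le \mathrm E\min_iU_i=1/(n+1)$.

*Plain examples.* Fix the sample size $N$, and draw $A_1,A_2,\dots$ successively as random combs of the required measures. With probability at least $1-N^2/m$, the examples fall in distinct blocks. On that event, integrate out $A_2,A_3,\dots$, starting from the deepest occupied layer. By (4), each contributes a factor $1$ to the likelihood.

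Hence, in each of the $m-N$ unvisited blocks, the two choices for $A_1$ remain equally likely. They differ by $1/m$ in $L^1(\mu)$ on that block of layer $1$. Every estimator therefore has Bayes $L^1$ risk at least
$$(1-N^2/m)\,\frac{m-N}{2m}.$$
This tends to $1/2$ as $m\to\infty$, and total variation is half the $L^1$ distance. ∎

## 5. Proof of the Exchange-Rate Bounds

The upper bound rests on the fact that Bayes Kullback–Leibler risk is an increment of mutual information [9]. After Poissonization it becomes a derivative, as in Atar and Weissman [1]. Replacing observations one at a time, using an inequality valid for every prior, is the method behind the "more capable" ordering of channels [11].

An additional difficulty here is that the first few examples may carry arbitrarily much information. Even an exponentially unlikely small Poisson sample therefore cannot be ignored. Lemma 5.2 deals with this.

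The lower bound adapts Shannon's random coding argument, with a second layer in the manner of Cover's superposition codes [6]. The beta–gamma optimizer in Proposition 4.3 appears in Berger and Levy's model of a neuron [3]. The idea of naming a distribution inside a low-mass component, used in Theorem 4.6, appears in [2].

The proof has four steps.

1. We bound the information in a report by a function of the information in its example.
2. We show that, given $n+1$ examples, their reports carry only polynomially much information.
3. We trade rated examples for plain ones along a Poisson interpolation.
4. We construct families attaining the bound, and then evaluate $C$.

### 5.1 Setting and Assumptions

Through Section 5.4, assume $C(1)<\infty$ and $R_1(\mathcal P,n)\le\rho$. Fix a finitely supported prior, and write $p_\theta$ for the random density. Given $\theta$, let $(X_i,Z_i)_{i\ge1}$ be independent rated examples, and write $X^m=(X_1,\dots,X_m)$. For $0\le i\le m$ put
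$$G(i,m)=I(\theta;X^m,Z^i),\qquad r(i,m)=G(i,m+1)-G(i,m)=I(\theta;X_{m+1}\mid X^m,Z^i).$$

Both are bounded by the entropy $H(\theta)$. The number $r(i,m)$ is the Bayes risk given $(X^m,Z^i)$, attained by the predictive density. It is therefore nonincreasing in each argument, and $r(n,n)\le\rho$.

By Lemma 6.1 in the appendix, it suffices to prove $r(0,N)\le\varepsilon$ for the $N$ of Theorem 4.4.

### 5.2 The information in one report

**Lemma 5.1.** *For $i\le m$,*
$$G(i+1,m+1)-G(i,m)\le r(i,m)+C(r(i,m)).$$

*Proof.* Consider one rated example under any finite prior. Let $\bar p$ be the marginal density of $X$, and put $\Lambda=p_\theta(X)/\bar p(X)$. Then $\mathrm E\log\Lambda=I(\theta;X)$ and $\mathrm E[1/\Lambda]\le1$, so $\mathrm E\psi(\Lambda)\le I(\theta;X)$.

Given $X$, observing $Z$ is equivalent to observing $\Lambda\zeta$. By the definition and concavity of $C$,
$$I(\theta;Z\mid X)\le\mathrm E\,C\big(\mathrm E[\psi(\Lambda)\mid X]\big)\le C(I(\theta;X)).$$
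Apply this to the posterior given $(X^m,Z^i)$, and use concavity again. The chain rule and exchangeability give the claim. ∎

### 5.3 One extra example

**Lemma 5.2.** *Let $M=n+1$ and $B=9(1+\rho+C(1))M^3$. Then*
$$I(\theta;Z^M\mid X^M)\le B,\qquad r(0,M)\le\rho+B.$$

The idea is that each value $\log p_\theta(X_i)$ can be predicted from the other $n$ values. After smoothing, these predictions form a contraction determined by $X^M$ alone. The vector of true values is an approximate fixed point, so the examples nearly determine it.

*Proof.* Write $c=C(1)$, and let $|\cdot|$ denote the $\ell^1$ norm. Since $\max(x,0)\le e^{x-1}$,
$$\mathrm Ee^{-Y}\le1\quad\Longrightarrow\quad\mathrm E|Y|\le\mathrm EY+1.\tag{5}$$

*Discretization.* Let $k_i=\lfloor\log p_\theta(X_i)\rfloor$ and $k=(k_1,\dots,k_M)$. Given $k_i$, the report $Z_i$ is equivalent to a channel output whose input lies in $[1,e)$, where $\psi\le1$. So it carries at most $c$ nats, even after conditioning on the other data. The chain rule gives
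$$I(\theta;Z^M\mid X^M)\le H(k\mid X^M)+Mc\tag{6}$$
and
$$I(\theta;X_M\mid X^n,k^n)\le I(\theta;Z^n\mid X^n,k^n)+I(\theta;X_M\mid X^n,k^n,Z^n)\le nc+\rho.\tag{7}$$

*Prediction.* A subscript $-i$ means that coordinate $i$ is omitted. Let $P_i$ and $P_i^\circ$ be the mass functions of $k_{-i}$ given $X^M$ and given $X_{-i}$, respectively. Let $\bar p_i$ be the predictive density given $X_{-i}$, evaluated at $X_i$. All three are determined by $X^M$.

By Bayes' formula, the predictive density at $X_i$ given $(X_{-i},k_{-i})$ is $\bar p_iP_i(k_{-i})/P_i^\circ(k_{-i})$. Thus
$$Y_i=\log p_\theta(X_i)-\log\bar p_i-\log P_i(k_{-i})+\log P_i^\circ(k_{-i})$$
satisfies $\mathrm Ee^{-Y_i}\le1$. By exchangeability, its mean is the left side of (7). Hence $\mathrm E|Y_i|\le nc+\rho+1$.

*Smoothing.* Let $w$ be the mass function on $\mathbb Z^n$ proportional to $e^{-|u|/(4M)}$. Then
$$1/w(0)=\coth\big(1/(8M)\big)^n\le(9M)^n.$$
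For any mass function $P$, the function $\log(P*w)$ is $1/(4M)$-Lipschitz, and $P*w\ge w(0)P$. If $u\sim P$, then (5) gives
$$\mathrm E\,\big|\log P(u)-\log(P*w)(u)\big|\le n\log(9M)+1.\tag{8}$$

Define $\Phi:\mathbb Z^M\to\mathbb R^M$ by
$$\Phi_i(u)=\log\bar p_i+\log(P_i*w)(u_{-i})-\log(P_i^\circ*w)(u_{-i}).$$
This map is determined by $X^M$. Each coordinate is $1/(2M)$-Lipschitz, so $|\Phi(u)-\Phi(u')|\le\frac12|u-u'|$. Adding the rounding error, the bound on $\mathrm E|Y_i|$, and two instances of (8), we get
$$\mathrm E|k_i-\Phi_i(k)|\le\Delta:=\rho+nc+4+2n\log(9M).$$

*Contraction.* Let $k'$ be a conditionally independent copy of $k$ given $X^M$. Then
$$|k-k'|\le|k-\Phi(k)|+|k'-\Phi(k')|+\tfrac12|k-k'|,$$
so $\mathrm E|k-k'|\le4M\Delta$. Bound entropy by cross-entropy against the mass function $3^{-M}2^{-|u|}$ on $\mathbb Z^M$:
$$H(k\mid X^M)=H(k-k'\mid X^M,k')\le M\log3+4M\Delta\log2\le M(2+3\Delta).$$
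Substitute this in (6), and use $\log(9M)\le3M/2$ for $M\ge2$. The result is at most $M(3\rho+3Mc+9M^2)\le B$.

Finally, the chain rule gives $r(0,M)\le I(\theta;Z^M\mid X^M)+r(M,M)\le B+\rho$. ∎

### 5.4 Trading reports for examples

*Proof of Theorem 4.4.* Take a supporting line of $C$ at $\varepsilon$. This gives $K\ge1$ and $\delta\ge0$ such that
$$a+C(a)\le Ka+\delta\quad\text{for all }a\ge0,\quad\text{with equality at }a=\varepsilon.$$
Put $W_0=1+C(\varepsilon)/(\varepsilon-\rho)$, so that $W_0\ge K$, and set
$$\tau=(1+\gamma)n,\qquad T=(1+\gamma)W_0\tau,\qquad N=\lceil(1+\gamma)T\rceil,\qquad q=e^{-\gamma^2n/4}.$$
Let $\Pi_t$ and $\Pi'_s$ be independent Poisson variables with means $t$ and $s$. Chernoff's bounds give
$$\mathrm P(\Pi_t\le n)\le q\ \text{ for }t\ge\tau,\qquad \mathrm P(\Pi_t>N)\le q\ \text{ for }t\le T.\tag{9}$$

Consider $i$ rated and $j$ plain examples, topped up with plain ones whenever the total is below $M$:
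$$\tilde G(i,j)=G\big(i,\max(i+j,M)\big),\qquad F(t,s)=\mathrm E\,\tilde G(\Pi_t,\Pi'_s).$$
Since $\tilde G$ is bounded, $F$ is smooth, and its partial derivatives are the expected increments of $\tilde G$. There are two cases for these increments.

- If $i+j\ge M$, increasing $j$ by one adds $r=r(i,i+j)$. Increasing $i$ adds at most $Kr+\delta$, by Lemma 5.1. Also $r\le\rho$ when $i\ge n$, and $r\le\rho+B$ in any case, by Lemma 5.2.
- If $i+j\le n$, increasing $j$ adds nothing. Increasing $i$ adds at most $B$, by Lemma 5.2.

With (9), these give
$$\partial_tF\le K\,\partial_sF+\delta+qB\quad\text{if }t+s\ge\tau,\tag{10}$$
$$\partial_sF\le\rho+qB\quad\text{if }t\ge\tau.\tag{11}$$
Integrate (10) along the segment from $(0,K\tau)$ to $(\tau,0)$, on which $t+s\ge\tau$:
$$F(\tau,0)\le F(0,K\tau)+\tau(\delta+qB).$$
Revealing reports cannot decrease information, so (11) gives
$$F(0,T)\le F(\tau,T-\tau)\le F(\tau,0)+(T-\tau)(\rho+qB).$$
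Adding the two,
$$F(0,T)-F(0,K\tau)\le\tau\delta+(T-\tau)\rho+TqB.\tag{12}$$

Suppose that $r(0,N)>\varepsilon$. For $K\tau\le s\le T$, monotonicity of $r$ and (9) give
$$\partial_sF(0,s)\ge\varepsilon\,\mathrm P(M\le\Pi'_s\le N)\ge\varepsilon(1-2q).$$
The left side of (12) is then at least $(T-K\tau)\varepsilon-2qT\varepsilon$. Using $K\varepsilon+\delta=\varepsilon+C(\varepsilon)$ and rearranging,
$$(\varepsilon-\rho)(T-W_0\tau)\le Tq(B+2\varepsilon).$$
But $T-W_0\tau\ge\gamma T/2$ and $B+2\varepsilon\le10(1+\varepsilon+C(1))M^3$. This contradicts (3). ∎

Letting $n\to\infty$ and then $\gamma\to0$ proves the upper bound in Theorem 4.1. When $C(1)=\infty$, that bound is trivial.

### 5.5 A matching family

In the extremal family, an example has many independent coordinates, and one unknown coordinate is biased. The number of coordinates grows with $n$.

**Lemma 5.3.** *Let $(\bar\Lambda,\Lambda)$ take finitely many values, with $0<\bar\Lambda\le\Lambda$ and*
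$$\mathrm E[1/\bar\Lambda]=1,\qquad\mathrm E\log(\Lambda/\bar\Lambda)<\rho,\qquad\mathrm E\log\Lambda>\varepsilon.$$
*Put $a=\mathrm E\log\bar\Lambda>0$ and $b=I(\Lambda;\Lambda\zeta)$. Then $\underline W(\rho,\varepsilon)\ge1+b/a$.*

*Proof.* Let the pair equal $(\bar\lambda_l,\lambda_l)$ with probability $q_l>0$, for $l\in\mathcal L$. Then $u_l=q_l/\bar\lambda_l$ is a probability vector. Fix $0<\gamma<a/5$, and set
$$V=\lceil e^{n(a+b-2\gamma)}\rceil,\qquad N=\lfloor n(a+b-5\gamma)/a\rfloor.$$
On $\mathcal L^V\times[0,1)$, let $\mu$ be the product of $u^{\otimes V}$ and Lebesgue measure. The family consists of the densities
$$p_{v,A}(x,y)=\lambda_{x_v}\mathbf 1\{y\in A_{x_v}\},$$
where $1\le v\le V$ and each $A_l$ is an $m$-block comb of measure $\bar\lambda_l/\lambda_l$.

The marginal density of $x$ is $\bar p_v(x)=\bar\lambda_{x_v}$. Thus the coordinates are independent, $x_v$ has law $(q_l)$, and the others have law $u$. The report is $Z=\lambda_{x_v}\zeta$.

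*Rated examples suffice.* Let $\bar Q=\sum_lq_lQ_{\lambda_l}$ and
$$\ell_w(x,z)=\bar\lambda_{x_w}\frac{dQ_{\lambda_{x_w}}}{d\bar Q}(z).$$
Under $p_{v,A}$ we have $\mathrm E\log\ell_v=a+b$. For $w\ne v$, the coordinate $x_w$ is independent of $Z\sim\bar Q$, so $\mathrm E\ell_w=1$.

Choose $\hat v$ to maximize the product of $\ell_w$ over the sample. By the law of large numbers, the product for $v$ exceeds $e^{n(a+b-\gamma)}$ with probability tending to one. By Markov's inequality, the chance that any other product does so is at most $e^{-\gamma n}$.

Estimate $p_{v,A}$ by $\bar p_{\hat v}$. The loss is $\mathrm E\log(\Lambda/\bar\Lambda)$ when $\hat v=v$, and it never exceeds $\log(\max_l\lambda_l/\min_l\bar\lambda_l)$. Hence $R_1(\mathcal P,n)\le\rho$ for large $n$, uniformly in $m$.

*Plain examples do not.* Take $v$ uniform, and take the $A_l$ to be independent random combs. Let $f_j$ be the marginal density of $j$ examples, and put $D_j=\int f_j\log f_j\,d\mu^{\otimes j}$. The Bayes risk from $N$ examples is
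$$\mathrm E\log\Lambda-(D_{N+1}-D_N).\tag{13}$$

Define $\bar f_j$ and $\bar D_j$ in the same way for the densities $\bar p_v$. By (4), $f_j=\bar f_j$ wherever the $y$-coordinates lie in distinct blocks. Both densities are bounded independently of $m$. So $D_j\to\bar D_j$ as $m\to\infty$, for fixed $n$ and $j$.

Let $\pi$ be the posterior after $N$ examples from $\bar p_v$. Bounding KL by $\chi^2$, and using independence of the coordinates under $\mu$,
$$\bar D_{N+1}-\bar D_N=\mathrm E\,\mathrm{KL}\Big(\sum_w\pi_w\bar p_w\,\Big\|\,1\Big)\le\operatorname{Var}_u(\bar\lambda)\,\mathrm E\sum_w\pi_w^2=\operatorname{Var}_u(\bar\lambda)\,\mathrm E\pi_v .$$
Here $\pi_v=\prod_{i\le N}\bar p_v(X_i)/(V\bar f_N)$. With probability tending to one, the numerator is at most $e^{Na+\gamma n}$. Since the sample has density $\bar f_N$ relative to a probability measure, $\mathrm P(\bar f_N<e^{-\gamma n})\le e^{-\gamma n}$. Thus $\pi_v\le e^{-\gamma n}$ with probability tending to one, and $\mathrm E\pi_v\to0$.

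For large $n$, and then large $m$, the risk (13) exceeds $\varepsilon$. Hence $N^*>N$. Letting $\gamma\to0$ completes the proof. ∎

*Proof of the lower bound in Theorem 4.1.* For an input $\Lambda$, put
$$a(\Lambda)=\mathrm E\log\Lambda+\log\mathrm E[1/\Lambda]\le\mathrm E\psi(\Lambda).$$
The rescaled input $\Lambda\,\mathrm E[1/\Lambda]$ has mean reciprocal $1$, mean logarithm $a(\Lambda)$, and the same mutual information as $\Lambda$.

Let $\mathrm E\psi(\Lambda_0)\le\varepsilon<\varepsilon'$. Let $\Lambda_t$ equal $\exp\{(\varepsilon'-a(\Lambda_0))/t\}$ with probability $t$, and follow the law of $\Lambda_0$ otherwise. Then $a(\Lambda_t)\to\varepsilon'$ as $t\to0$. By concavity,
$$I(\Lambda_t;\Lambda_t\zeta)\ge(1-t)\,I(\Lambda_0;\Lambda_0\zeta).$$
Apply Lemma 5.3 with both variables equal to the rescaled $\Lambda_t$, and let $t\to0$. This gives $\underline W\ge1+I(\Lambda_0;\Lambda_0\zeta)/\varepsilon'$. Now let $\varepsilon'\downarrow\varepsilon$, and take the supremum over $\Lambda_0$. ∎

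### 5.6 Evaluating the capacity

*Proof of Theorem 4.2.* Let $Q_{\rm C}$ be the standard Cauchy law and $c_\sigma=1+\log(\sigma+2/\sigma)$. By Jensen's inequality and $|\log\lambda|\le\psi(\lambda)+1$,
$$\mathrm{KL}(Q_\lambda\|Q_{\rm C})=\log\frac{\pi}{\sqrt{2\pi e}\,\sigma\lambda}+\mathrm E\log(1+\lambda^2\zeta^2)\le\psi(\lambda)+c_\sigma.\tag{14}$$
With (2), this proves the first assertion.

*Upper bound.* For a constant $c'_\sigma$,
$$\mathrm{KL}(Q_\lambda\|Q_1)=\frac{(\lambda-1)^2}{2\sigma^2}+\frac{\lambda^2-1}2-\log\lambda\le c'_\sigma(1+\lambda^2)\psi(\lambda).$$
Indeed, the ratio of the two sides is continuous away from $1$ and stays bounded as $\lambda$ tends to $0$, $1$ or $\infty$.

Take $Q=(1-\varepsilon)Q_1+\varepsilon Q_{\rm C}$ and $\lambda_*=\sqrt L/\log L$. For small $\varepsilon$ and $\lambda\le\lambda_*$,
$$\mathrm{KL}(Q_\lambda\|Q)\le2\varepsilon+c'_\sigma(1+\lambda_*^2)\,\psi(\lambda).$$
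For $\lambda>\lambda_*$, (14) gives
$$\mathrm{KL}(Q_\lambda\|Q)\le L+c_\sigma+\psi(\lambda)\le\Big(1+\frac{L+c_\sigma}{\psi(\lambda_*)}\Big)\psi(\lambda).$$
Since $\lambda_*^2=o(L/\log L)$ and $\psi(\lambda_*)\sim\frac12\log L$, identity (2) yields $C(\varepsilon)\le(2+o(1))\,\varepsilon L/\log L$. Theorem 4.1 gives the required upper bounds.

*Lower bound.* Fix $\gamma>0$, and put
$$\beta=\frac{\alpha}{1+2\gamma},\qquad\lambda=\sqrt L\,\log L,\qquad s=\frac{(1+\gamma)\varepsilon}{\log\lambda},\qquad\lambda_0=\frac{1-s}{1-s\lambda^{\beta-1}}\in[1-s,1].$$
Let $(\bar\Lambda,\Lambda)$ equal $(\lambda^{1-\beta},\lambda)$ with probability $s$, and $(\lambda_0,\lambda_0)$ otherwise. Then $\mathrm E[1/\bar\Lambda]=1$, and for small $\varepsilon$,
$$\mathrm E\log(\Lambda/\bar\Lambda)=\beta(1+\gamma)\varepsilon<\alpha\varepsilon,\qquad\mathrm E\log\Lambda\ge(1+\gamma)\varepsilon-s>\varepsilon.$$
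Also $\mathrm E\log\bar\Lambda\le(1-\beta)s\log\lambda$.

For $S=\{z:|z|>\sqrt{L\log L}\}$, we have $Q_\lambda(S)\to1$, and the Gaussian tail bound gives $Q_{\lambda_0}(S)\le s$ for small $\varepsilon$. So the output law $\bar Q$ has $\bar Q(S)\le2s$. By data processing,
$$I(\Lambda;\Lambda\zeta)\ge s\,\mathrm{KL}(Q_\lambda\|\bar Q)\ge s\Big(Q_\lambda(S)\log\frac1{2s}-\log2\Big)=(1-o(1))\,sL.$$
Lemma 5.3 now gives
$$\underline W(\alpha\varepsilon,\varepsilon)\ge\frac{(2-o(1))L}{(1-\beta)\log L}.$$
Let $\gamma\to0$. Comparing the result with the upper bound of Theorem 4.1 also gives $C(\varepsilon)\ge(2-o(1))\,\varepsilon L/\log L$. ∎

*Proof of Proposition 4.3.* Rescaling the output does not change $C$ or $J$, so take $\zeta=1/\Gamma_\nu$. Let $Q$ be the law of the reciprocal of $(\nu/t)\Gamma_t$. From $\mathrm E\Gamma_\nu=\nu$ and $\mathrm E\log\Gamma_\nu=\Psi(\nu)$,
$$\begin{aligned}\mathrm{KL}(Q_\lambda\|Q)&=\log\Gamma(t)-h(\nu)+\frac t\lambda-t\Big(\log\frac{t}{\nu\lambda}+\Psi(\nu)\Big)\\&=h(t)-h(\nu)+t\,\big(\psi(\lambda)-\varepsilon\big).\end{aligned}$$
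By (2), $C(\varepsilon)\le h(t)-h(\nu)$. The case $\varepsilon=0$, $t=\nu$ reads $\mathrm{KL}(Q_\lambda\|Q_1)=\nu\psi(\lambda)$, so $J=\nu$.

For equality when $\varepsilon>0$, let $1/\Lambda$ be $\nu/t$ times a $\mathrm{Beta}(t,\nu-t)$ variable. Its cost is $g(t)-g(\nu)=\varepsilon$. The product of that beta variable with an independent $\Gamma_\nu$ is distributed as $\Gamma_t$. So the output law is $Q$, and the mutual information is $h(t)-h(\nu)$.

To obtain finitely many values, replace $1/\Lambda$ by its conditional expectations on successively finer finite partitions. The cost does not increase, because $x-1-\log x$ is convex. Lower semicontinuity of mutual information completes the proof. ∎

## 6. Appendix: from Bayes risk to minimax risk

The following is a predictive version of the minimax theorem for relative entropy [8]. We include a proof because the family and the sample space are arbitrary.

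**Lemma 6.1.** *If every finitely supported prior on $\mathcal P$ has Bayes risk at most $\varepsilon$ from $N$ plain examples, then $R_0(\mathcal P,N)\le\varepsilon$.*

*Proof.* Passing to an equivalent dominating measure changes neither the plain experiment nor the loss. So assume that $\mu$ is a probability measure.

Let $\mathcal S$ be the set of nonnegative $\phi\in L^2(\mu^{\otimes N}\otimes\mu)$ such that $\int\phi(x,y)^2\mu(dy)\le1$ for almost every $x$. This set is convex, bounded and closed, hence weakly compact. The risk of the sub-density $\phi^2$ is
$$\mathcal R(p,\phi)=\iint p^{\otimes N}(x)\,p(y)\log\frac{p(y)}{\phi(x,y)^2}\in[0,\infty],$$
which is convex in $\phi$.

It is also lower semicontinuous. To see this, write
$$\mathcal R(p,\phi)=\iint p^{\otimes N}\Big[p\log\frac p{\phi^2}-2p+2\phi\sqrt p\Big]+2-2\iint p^{\otimes N}\phi\sqrt p .$$
An $L^2$-convergent sequence has a subsequence that converges almost everywhere, and also in $L^2(\mu)$ for almost every fixed $x$. The bracket is nonnegative, so Fatou's lemma applies to the first integral. Dominated convergence applies to the last, because $\int\phi\sqrt p\,d\mu\le1$.

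Fix $\varepsilon'>\varepsilon$. The sets $\mathcal S_p=\{\phi\in\mathcal S:\mathcal R(p,\phi)\le\varepsilon'\}$ are closed and convex, hence weakly compact. We claim that any finitely many of them intersect.

Given $p_1,\dots,p_k$, consider the vectors in $\mathbb R^k$ that dominate $(\mathcal R(p_j,\phi))_j$ for some $\phi\in\mathcal S$. They form a nonempty, convex, upward-closed set. If it omitted $(\varepsilon',\dots,\varepsilon')$, separation would give a prior under which every $\phi$ with finite risks has average risk at least $\varepsilon'$.

Let $\hat p$ be the Bayes estimator for that prior, and take $\phi^2=(1-t)\hat p+tk^{-1}\sum_jp_j$. Its risks are finite, and their average is at most $\varepsilon-\log(1-t)$. For small $t$ this is a contradiction, which proves the claim.

By compactness, some $\phi$ lies in every $\mathcal S_p$. Adding the missing mass to $\phi^2$ gives a density estimator without increasing the risk. Finally, let $\varepsilon'\downarrow\varepsilon$. ∎
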